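# Missing harmonics of the Kuramoto reservoir

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of the Kuramoto reservoir is a linear combination of the order parameters of a synchronous state, so no readout can produce a harmonic whose order parameter vanishes. This paper determines exactly which sets of harmonics can be missing. For even unimodal frequency distributions, a set $Z$ occurs if and only if $Z\subset\{4,5,\dots\}$ and $\sum_{n\in Z,\,n\le M}1/n\le\frac12\log M+O(1)$. Under white noise of any positive intensity, the second condition becomes $\sum_{n\in Z}1/n<\infty$. All these sets occur arbitrarily close to the bifurcation point. For arbitrary distributions the answer is the same, except that $2$ and $3$ may also be missing. As a corollary, every synchronous state is a universal approximator on time windows shorter than half a rotation, with an error estimate that depends on the state only through its first order parameter. With noise, it is universal on windows shorter than a full rotation. Both lengths are sharp.

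## 1 Introduction

In reservoir computing, an input drives a fixed dynamical system and only a linear readout is trained. What can be learned is therefore decided by the span of the signals that the system supplies.

Chiba, Taniguchi and Sumi [2] studied this span for the infinite-dimensional Kuramoto model. They showed that the $n$-th order parameter of the driven synchronous state is $c_ne^{in\eta(t)}$, where the phase $\eta$ depends on the input and the constants $c_n$ do not. If no $c_n$ vanishes, the reservoir approximates every $L^2$ target during one rotation of $\eta$. Reservoirs with other forcings and readouts of the Kuramoto model have since been studied in [4, 5].

The constants $c_n$ are the generalized order parameters of Daido [3]. For Lorentzian frequencies they equal $c_1^n$ [11] and never vanish. Theorem 4.6 of [2] asserts that, for every smooth unimodal distribution with a nondegenerate maximum, they are all nonzero just above the critical coupling $K_c$. This fails in the stated generality (Remark 3.2). We are thus led to ask:

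> Which sets of harmonics can a synchronized Kuramoto population lack, and how much approximation ability always remains?

To our knowledge, this question has not been considered. The results are as follows.

- **(Classification)** The possible sets of missing harmonics are those that avoid $1$ and whose harmonic sum up to $M$ is at most $\frac12\log M+O(1)$ (Theorem 4.1).
- **(Effect of noise)** With noise of any positive intensity, they are those that avoid $1$ and have a finite harmonic sum (Theorem 4.2).
- **(Edge of bifurcation)** Unimodality protects the harmonics $2$ and $3$, and imposes no other restriction. Taking $K$ close to $K_c$ imposes none either (Theorem 4.3).
- **(Approximation ability)** With no assumption on the frequency distribution, the reservoir is universal on windows shorter than half a rotation, or shorter than a full rotation if there is noise. These lengths are sharp (Corollary 4.5), and Theorem 6.1 gives error estimates.

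The tools from function theory are classical. The condition in Theorem 4.1 and the infinite product in Lemma 5.1 come from Fuchs's extension of Carlson's theorem [7]. The condition in Theorem 4.2 is that of Müntz. The integral (5.2) is Lindelöf's [9], and the duality argument in Section 6 follows the method of Müntz–Jackson theorems, which begin with Newman [10]. What is new is that these conditions govern the Kuramoto order parameters, and that every set they allow is realized by a positive, self-consistent state.

## 2 Kuramoto model

We consider the model of [2] with an additional noise intensity $D\ge0$:

$$
\frac{\partial\rho}{\partial t}+\frac{\partial}{\partial\theta}\Big[\rho\,\big(\alpha u(t)+\Omega+\omega+K\operatorname{Im}(r_1e^{-i\theta})\big)\Big]=D\frac{\partial^2\rho}{\partial\theta^2},
\qquad r_n(t)=\iint e^{in\theta}\rho\,d\theta\,g(d\omega).
\tag{2.1}
$$

Here $u$ is the input, and $g$ is the law of the deviation $\omega$ of the natural frequency from $\Omega$. It may be any probability measure. We call $g$ *unimodal* if it has an even density, also written $g$, that is strictly decreasing on $(0,\infty)$. For a smooth unimodal $g$, the bifurcation point $K_c$ is given by (see [1, 12])

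$$
\frac2{K_c}=\pi g(0)\quad(D=0),\qquad \frac2{K_c}=\int\frac{D\,g(\omega)}{D^2+\omega^2}\,d\omega\quad(D>0).
$$

For $b>0$, let $\rho_b(\cdot,\omega)$ be the following stationary phase distribution for the velocity $\omega-2b\sin\theta$. If $D>0$, it is the unique one. If $D=0$, it is Kuramoto's, as in [2, Lemma 4.4]:

$$
\rho_b(\theta,\omega)=
\begin{cases}
\delta\big(\theta-\arcsin(\omega/2b)\big),&|\omega|\le2b,\\[1mm]
\dfrac{\sqrt{\omega^2-4b^2}}{2\pi|\omega-2b\sin\theta|},&|\omega|>2b.
\end{cases}
$$

Put $c_n=\iint e^{in\theta}\rho_b\,d\theta\,g(d\omega)$. Then $c_0=1$ and $c_{-n}=\overline{c_n}$.

**Definition 2.1.** If $c_1=2b/K$, then $\rho_b$ is a steady state of (2.1) with $\Omega=\alpha=0$. We call it a *synchronous state* and write $r_*=c_1>0$.

The next formulas are well known; see [11] for (i) and [8] for the Bessel quotient in (ii).

**Lemma 2.2.** *For $n\ge1$,*

$$
c_n=\int z_n(-i\omega)\,g(d\omega),\tag{2.2}
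$$

*where $z_n(s)$ is holomorphic for $\operatorname{Re}s>0$, continuous for $\operatorname{Re}s\ge0$, and $O(|s|^{-n})$ at infinity. It is given as follows.*

(i) *If $D=0$, then $z_n=\beta^n$, where $\beta=\beta(s)$ is determined by*

$$
s=b(\beta^{-1}-\beta),\qquad 0<|\beta|\le1,\qquad\operatorname{Re}\beta\ge0 .
$$

(ii) *If $D>0$, put $q=b/D$ and $\sigma=s/D$. Then*

$$
z_n=\frac{I_{\sigma+n}(2q)}{I_\sigma(2q)}=\frac{q^nH(\sigma+n)}{(1+\sigma)_nH(\sigma)},
\qquad H(\sigma)=\sum_{k\ge0}\frac{q^{2k}}{k!\,(1+\sigma)_k},
$$

*where $I_\sigma$ is the modified Bessel function and $(\cdot)_k$ is the rising factorial. Both $H$ and $1/H$ are bounded on $\operatorname{Re}\sigma\ge0$.*

*Proof.* (i) For $|\omega|\le2b$ we have $\beta(-i\omega)=e^{i\arcsin(\omega/2b)}$. For $|\omega|>2b$, the density $\rho_b$ is the Poisson kernel with pole $\beta(-i\omega)$.

(ii) The Fourier coefficients of $\rho_b(\cdot,\omega)$ satisfy $(s+Dn)z_n=b(z_{n-1}-z_{n+1})$, with $s=-i\omega$ and $z_0=1$. On $\ell^2(\mathbb N)$, where $\mathbb N=\{1,2,\dots\}$, define

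$$
(Lv)_n=-Dnv_n+b(v_{n-1}-v_{n+1}),
$$

omitting the term $v_0$. This operator is a diagonal operator plus a bounded skew-adjoint one, so $\|e^{tL}\|\le e^{-Dt}$. Hence, for $\operatorname{Re}s\ge0$, the recurrence has the unique $\ell^2$ solution

$$
(z_n(s))_{n\ge1}=b(s-L)^{-1}e_1=b\int_0^\infty e^{-st}e^{tL}e_1\,dt.\tag{2.3}
$$

The rapidly decreasing nonzero sequence $I_{\sigma+n}(2q)$ satisfies the same recurrence. Since $s-L$ is injective, $I_\sigma(2q)\ne0$, and the formula follows. Finally, $H$ has no zero in the closed half-plane and tends to $1$ at infinity. ∎

## 3 Reservoir computing and missing harmonics

Let $u$ be continuous and put $\eta(t)=\Omega t+\alpha\int_0^tu(s)\,ds$. If $\rho_b$ is a synchronous state, then $\rho_b(\theta-\eta(t),\omega)$ solves (2.1). This is [2, Theorem 4.1], and it holds with noise because diffusion commutes with rotations. A readout with weights $w_n$, $|n|\le M$, gives the output

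$$
y^{(M)}(t)=\sum_{|n|\le M}w_nr_n(t)=\sum_{|n|\le M}w_nc_ne^{in\eta(t)}.
$$

**Definition 3.1.** The *missing set* of a synchronous state is $\{n\in\mathbb N: c_n=0\}$. For any $Z\subset\mathbb N$ we write

$$
\lambda_Z(M)=\sum_{n\in Z,\ n\le M}\frac1n .
$$

**Remark 3.2.** Let $D=0$ and let $g$ be unimodal. For odd $n$, the drifting oscillators do not contribute to (2.2), so

$$
c_n=2b\int_{-\pi/2}^{\pi/2}\cos n\theta\,\cos\theta\;g(2b\sin\theta)\,d\theta .
$$

The case $n=1$ shows that $b\to0$ as $K\downarrow K_c$. Suppose that $g$ is smooth and equals $g(0)-k\omega^2$ near $0$, with $k>0$. For small $b$, the function $\cos\theta\,g(2b\sin\theta)$ is a combination of $\cos\theta$ and $\cos3\theta$. Hence $c_5=c_7=\dots=0$ on a whole interval of couplings above $K_c$. This is a counterexample to [2, Theorem 4.6], which is not used below.

## 4 Classification of the missing harmonics

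In the following statements, the distribution $g$ and the coupling $K$ are free to vary.

**Theorem 4.1.** *Let $D=0$. A set $Z\subset\mathbb N$ is the missing set of some synchronous state if and only if $1\notin Z$ and*

$$
\sup_{M\ge1}\Big(\lambda_Z(M)-\frac12\log M\Big)<\infty.\tag{4.1}
$$

*More precisely, the missing set of every synchronous state satisfies*

$$
\lambda_Z(M)\le\frac12\log\frac{41M}{r_*}\qquad(M\in\mathbb N).\tag{4.2}
$$

**Theorem 4.2.** *Fix $D>0$. A set $Z\subset\mathbb N$ is the missing set of some synchronous state if and only if $1\notin Z$ and*

$$
\sum_{n\in Z}\frac1n<\infty.\tag{4.3}
$$

**Theorem 4.3 (edge of bifurcation).** *Let $Z$ be as in Theorem 4.1 if $D=0$, or as in Theorem 4.2 if $D>0$. The distribution $g$ can be chosen unimodal if and only if $2,3\notin Z$. In that case, for every $\varepsilon>0$ one can also arrange that $g\in C^2$, $g''(0)<0$ and $K_c<K<(1+\varepsilon)K_c$.*

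**Remark 4.4.** For unimodal distributions:

- (a) The squares $4,9,16,\dots$ form a missing set both with and without noise.
- (b) The primes $5,7,11,\dots$ form a missing set without noise, but never with noise.
- (c) The composite numbers are never all missing.
- (d) Without noise, a missing set can have upper natural density $1$. Take the union of the blocks $(N_k,kN_k]$, where $N_k$ grows fast enough.

**Corollary 4.5 (universal approximation).** *Suppose that $\Omega+\alpha u>0$ on $[0,T]$, and put $\ell=\eta(T)$. The family $\{r_n\}_{n\in\mathbb Z}$ is complete in $L^2(0,T)$ for every synchronous state if and only if*

$$
\ell<\pi\quad(D=0),\qquad\qquad \ell<2\pi\quad(D>0).
$$

*The thresholds are the same if only unimodal $g$ and $K_c<K<(1+\varepsilon)K_c$ are allowed.*

This section proves the necessity parts of the three theorems. Sufficiency is proved in Section 5, and the corollary in Section 6. We first need a bound for holomorphic functions with integer zeros.

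From now on we write $\nu=x+i\tau$. For $x\ge0$ and $n>0$,

$$
\log\Big|\frac{n-\nu}{n+\nu}\Big|=-\operatorname{artanh}\frac{2nx}{n^2+|\nu|^2}\le-\frac{2nx}{n^2+|\nu|^2}.\tag{4.4}
$$

**Lemma 4.6.** *Let $f$ be holomorphic for $x>0$ and continuous for $x\ge0$, with $|f(\nu)|\le e^{\kappa\pi|\tau|/2}$ for some $\kappa\ge0$. If $f$ vanishes on $S\subset\{1,\dots,M\}$, then*

$$
|f(x)|\le e^{2x}\Big(\frac{2eM}{x}\Big)^{\kappa x}\prod_{n\in S}\Big|\frac{n-x}{n+x}\Big|\qquad(0<x\le M).
$$

*Proof.* Put $P(\nu)=\prod_{n\in S}(n-\nu)/(n+\nu)$. On the half-disc $x>0$, $|\nu|<2M$, consider the subharmonic function

$$
U=\log|f/P|-2x-\kappa\operatorname{Re}\Big(\nu\log\frac{2eM}{\nu}\Big).
$$

The last real part equals $x\log(2eM/|\nu|)+\tau\arg\nu$. On the diameter it is $\pi|\tau|/2$, and $|P|=1$ there. On the arc it is $x+\tau\arg\nu\ge\pi|\tau|/2$, and

$$
-\log|P|=\frac12\sum_{n\in S}\log\Big(1+\frac{4nx}{|n-\nu|^2}\Big)\le\sum_{n\le M}\frac{2nx}{M^2}\le2x .
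$$

Thus $U\le0$ on the boundary, and the maximum principle gives the claim. ∎

*Proof of necessity in Theorem 4.1.* By definition $c_1\ne0$. The point is that $\beta$ takes its values in the right half of the unit disc. Therefore the principal powers define a function

$$
f(\nu)=\int\beta(-i\omega)^\nu\,g(d\omega)
$$

that satisfies the hypotheses of Lemma 4.6 with $\kappa=1$, and $f(n)=c_n$. Taking $x=1$ gives

$$
r_*\le2e^3M\prod_{n\in Z,\ n\le M}\frac{n-1}{n+1}\le41M\,e^{-2\lambda_Z(M)} .
$$

This is (4.2). ∎

*Proof of necessity in Theorem 4.2.* With $\sigma=-i\omega/D$, put

$$
f(\nu)=\int\Big(\int_0^1t^\nu(1-t)^\sigma\,dt\Big)\frac{H(\sigma+\nu+1)}{H(\sigma)}\,g(d\omega).
$$

By Lemma 2.2, $f$ is bounded and continuous for $x\ge0$ and holomorphic for $x>0$. The beta integral gives $f(n-1)=(n-1)!\,q^{-n}c_n$. In particular $f(0)\ne0$, so $f(x)\ne0$ for some $x\in(0,1)$.

Apply Lemma 4.6 with $\kappa=0$ to a multiple of $f$. Together with (4.4), it shows that the sum of $n/(n^2+x^2)$ over $n\in Z-1$ is finite. This is (4.3). ∎

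*Proof of necessity in Theorem 4.3.* Let $n\in\{2,3\}$ and $R_n(\omega)=\operatorname{Re}z_n(-i\omega)$. This function is even. Since $z_n=O(|s|^{-2})$, Cauchy's theorem gives $\int_0^\infty R_n\,d\omega=0$.

We claim that there is $\omega_n>0$ such that $R_n>0$ on $[0,\omega_n)$ and $R_n\le0$ on $[\omega_n,\infty)$. For $D=0$, this holds because $\arg\beta(-i\omega)$ is nondecreasing from $0$ to $\pi/2$.

For $D>0$ we use the product formula [13, (10.32.15)],

$$
I_\mu(z)I_{\mu'}(z)=\frac2\pi\int_0^{\pi/2}I_{\mu+\mu'}(2z\cos\theta)\cos\big((\mu-\mu')\theta\big)\,d\theta,\qquad\operatorname{Re}(\mu+\mu')>-1 .
$$

With $\mu=n+\sigma$, $\mu'=-\sigma$ and $\sigma=-i\omega/D$, it yields

$$
|I_\sigma(2q)|^2R_n(\omega)=\frac2\pi\int_0^{\pi/2}I_n(4q\cos\theta)\cos n\theta\,\cosh\frac{2\omega\theta}{D}\,d\theta .
$$

On $(0,\pi/2)$, the factor $I_n$ is positive and $\cos n\theta$ changes sign only at $\theta_n=\pi/(2n)$. The ratio $\cosh(2\omega\theta/D)/\cosh(2\omega\theta_n/D)$ decreases in $\omega>0$ if $\theta<\theta_n$, and increases if $\theta>\theta_n$. So the right side, divided by $\cosh(2\omega\theta_n/D)$, is strictly decreasing. Since $R_n$ has integral zero, the claim follows.

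For unimodal $g$ we conclude that

$$
c_n=2\int_0^\infty R_n(\omega)\big(g(\omega)-g(\omega_n)\big)\,d\omega>0 . \qquad ∎
$$

## 5 Construction of the frequency distribution

Let $Z\subset\{2,3,\dots\}$ satisfy (4.1). Put $j=3$ if $2,3\notin Z$, and $j=1$ otherwise.

We construct a function $B$ whose zeros in $\mathbb N$ are exactly $Z$, with $B(1)>0$. For small $b$ we then find an even probability density $g$ such that

$$
c_n=b^nB(n)\qquad\text{for all }n\ge1.\tag{5.1}
$$

With $K=2/B(1)$, this gives a synchronous state with missing set $Z$. The main issue is to make $g$ positive, and unimodal when $j=3$. We achieve this by keeping $g$ close to the Lorentzian density $g_L(\omega)=1/(\pi(1+\omega^2))$.

### 5.1 The limiting density

**Lemma 5.1.** *For $N\ge10$ there are functions $B_N$, holomorphic on $x\ge-4$ and real on the real axis, with $B_N(0)=1$ and the following properties.*

- (a) *For $n\in\mathbb N$, $B_N(n)=0$ if and only if $n\in Z$.*
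- (b) *$|B_N(\nu)|\le C_Ne^{A_Nx+\pi|\tau|/2}(1+|\nu|)^{-6}$ for some constants $C_N,A_N$.*
- (c) *On the strip $-4\le x\le j+\frac12$, we have $B_N\to1$ pointwise as $N\to\infty$, and $|B_N(\nu)|\le Ce^{\pi|\tau|/2}(1+|\nu|)^{-6}$ with $C$ independent of $N$.*
- (d) *If (4.3) holds, then $|\Gamma(\nu)B_N(\nu)|\le C_Ne^{A_Nx}(1+|\nu|)^{-6}$ at distance at least $\frac12$ from the poles of $\Gamma$.*

*Proof.* Write $\nu'=\nu+4$ and $n'=n+4$. Let $B_N$ be the product of the following three functions, divided by its value at $0$:

$$
F_N=\prod_{n\in Z,\ n\le N}(1-N^{\nu-n}),\qquad
\Pi_N=\prod_{n\in Z,\ n>N}\frac{n'-\nu'}{n'+\nu'}\,e^{2\nu'/n'},\qquad
E_N=\frac{N^\nu N!}{\Gamma(\nu+N+1)} .
$$

The factors of $\Pi_N$ are $1+O(n^{-3})$ locally uniformly. Hence the product converges, $\Pi_N\to1$, and (a) holds.

On the strip, $\sum_{n\in Z}|N^{\nu-n}|\le2N^{-1/2}$, so $F_N\to1$ uniformly there. On the whole half-plane, $|F_N|\le C_Ne^{A_Nx}$.

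By (4.4) and (4.1), splitting the sum at $n'=|\nu'|$, we get

$$
\log|\Pi_N|\le2(x+4)\sum_{n\in Z}\frac{|\nu'|^2}{n'(n'^2+|\nu'|^2)}\le(x+4)\big(\log(1+|\nu|)+C\big),
$$

uniformly in $N$. Stirling's formula gives

$$
|E_N|\le C_Ne^{A_Nx+\pi|\tau|/2}(1+|\nu|)^{-x-N-1/2}.
$$

Multiplying the three bounds proves (b).

Next, $E_N\to1$ locally uniformly, and

$$
\frac{|E_N(x+i\tau)|^2}{E_N(x)^2}=\prod_{k\ge1}\Big(1+\frac{\tau^2}{(x+N+k)^2}\Big)
$$

decreases with $N$. So $|E_N|\le C|E_{10}|$ on the strip, and (c) follows.

Finally, (4.3) improves the bound on $\Pi_N$ to $\log|\Pi_N|\le C(x+4)$. Since $\Gamma(\nu)E_N=N^\nu N!/(\nu(\nu+1)\cdots(\nu+N))$, we obtain (d). ∎

Let $B=B_N$ and $\varrho=e^{-A_N}$. For $\operatorname{Re}w\ge0$, $w\neq0$, define

$$
Q(w)=-\frac1{2i}\int_{x=-1/2}\frac{B(\nu)\,w^\nu}{\sin\pi\nu}\,d\nu.\tag{5.2}
$$

Vertical lines are oriented upward. By (b), $Q$ is holomorphic in the open half-plane and $C^2$ up to the imaginary axis away from $0$.

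Moving the line to $x=-3/2$ shows that $Q(w)=O(1/|w|)$ at infinity. Moving it to $x=k+\frac12$ and letting $k\to\infty$ gives

$$
Q(w)=\sum_{n\ge0}B(n)(-w)^n\qquad(|w|<\varrho).\tag{5.3}
$$

We use (5.3) to extend $Q$ to the full disc $|w|<\varrho$. Put

$$
G_0(s)=\frac{1-Q(s)}{s},\qquad g_0(\omega)=\frac1\pi\operatorname{Re}G_0(i\omega)=-\frac{\operatorname{Im}Q(i\omega)}{\pi\omega}.
$$

The function $g_0$ is even, and $\pi g_0(\omega)=B(1)-B(3)\omega^2+O(\omega^4)$ near $0$.

**Lemma 5.2.** *If $N$ is large, then $\frac12\le g_0/g_L\le2$ on $\mathbb R$. If $j=3$, then also $\frac12\le g_0'/g_L'\le2$ on $(0,\infty)$.*

*Proof.* For $\omega>0$, (5.2) gives

$$
g_0(\omega)=\frac1{4\pi i}\int_{x=-1/2}\frac{B(\nu)\,\omega^{\nu-1}}{\cos(\pi\nu/2)}\,d\nu .
$$

The same formula with $B=1$ gives $g_L$. Subtract the two formulas. Move the line to $x=-3/2$ if $\omega\ge1$, and to $x=3/2$ if $\omega\le1$. By (c) and dominated convergence,

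$$
\pi(g_0-g_L)=
\begin{cases}
(B(-1)-1)\,\omega^{-2}+o(1)\,\omega^{-5/2},&\omega\ge1,\\
B(1)-1+o(1)\,\omega^{1/2},&\omega\le1,
\end{cases}
$$

uniformly in $\omega$ as $N\to\infty$. This proves the first claim.

Differentiation in $\omega$ introduces the factor $\nu-1$, which cancels the pole at $1$. If $j=3$, we use the lines $x=-3/2$ and $x=7/2$ and obtain

$$
\pi(g_0'-g_L')=
\begin{cases}
-2(B(-1)-1)\,\omega^{-3}+o(1)\,\omega^{-7/2},&\omega\ge1,\\
-2(B(3)-1)\,\omega+o(1)\,\omega^{3/2},&\omega\le1.
\end{cases}
$$

This proves the second claim. ∎

We fix such an $N$. Then $B(1)>0$, and $B(3)>0$ if $j=3$. It remains to deform $g_0$ so that (5.1) holds exactly for some $b>0$.

### 5.2 The model without noise

*Proof of sufficiency in Theorems 4.1 and 4.3 for $D=0$.* Let $0<b<\varrho/16$. For $\operatorname{Re}s\ge0$, the roots of $w^2-sw-b^2$ are $w_+=b/\beta(s)$ and $w_-=-b\beta(s)$. Both lie in the domain of $Q$. Define

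$$
G(s)=\frac{Q(w_-)-Q(w_+)}{w_+-w_-},\qquad g(\omega)=\frac{G(i\omega)+G(-i\omega)}{2\pi}.
$$

For $|s|<\varrho/2$, both roots lie in the disc where (5.3) holds. Since $G$ is symmetric in the roots, it is holomorphic in $(s,b^2)$ there, and it equals $G_0$ at $b=0$. This region contains the points $s=\pm2ib$ at which the roots coincide.

Hence $G$ is holomorphic in the right half-plane, and $g$ is real, even and $C^2$. Also $G(s)-1/(1+s)=O(|s|^{-2})$ at infinity, so Cauchy's theorem gives $\int g=\int g_L=1$.

**(I) Order parameters.** Let $n\ge1$. The integral of $\beta^nG$ over the imaginary axis vanishes by Cauchy's theorem. Thus

$$
c_n=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\beta(s)^n\,G(-s)\,ds .
$$

Use $\beta$ as the variable of integration. It runs clockwise around the right half of the unit disc. The roots belonging to $-s$ are $b\beta$ and $-b/\beta$, and $ds=-b(\beta+\beta^{-1})\,d\beta/\beta$. Therefore

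$$
c_n=\frac1{2\pi i}\oint\beta^{n-1}\big(Q(-b/\beta)-Q(b\beta)\big)\,d\beta ,
$$

where the integral is now taken counterclockwise around that half-disc.

The term $Q(b\beta)$ contributes nothing. The function $Q(-b/\beta)$ is holomorphic in the left half-disc and continuous on its closure, so the contour may be replaced by the unit circle. There (5.3) applies and gives (5.1).

**(II) Positivity and unimodality.** As $b\to0$, we have $g\to g_0$ in $C^2[-\varrho/4,\varrho/4]$. Both functions are even, so $g'-g_0'=o(1)\,\omega$ on this interval. By Lemma 5.2, $g$ is positive there for small $b$. If $j=3$, then also $g''(0)<0$ and $g'<0$ on $(0,\varrho/4]$.

For $\omega\ge\varrho/4$, write $\omega=\xi+b^2/\xi$ with $\xi\ge\varrho/8$. Then $\xi$ increases with $\omega$, the roots at $s=i\omega$ are $i\xi$ and $ib^2/\xi$, and

$$
g(\omega)=g_0(\xi)+\frac{b^2}{\xi^2-b^2}\big(g_0(\xi)-g_0(b^2/\xi)\big).
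$$

The second term is $O(b^2\xi^{-2})$, while $g_0(\xi)\ge c\,\xi^{-2}$ with $c>0$. So $g>0$ for small $b$.

If $j=3$, then $\xi g_0'(\xi)$ is bounded on $(0,\infty)$. Hence the $\xi$-derivative of the second term is $O(b^2\xi^{-3})$, while $g_0'(\xi)\le-c\,\xi^{-3}$. So $g$ is unimodal for small $b$.

**(III) The coupling.** If $j=3$, then

$$
\frac2{K_c}=G(0)=B(1)+b^2B(3)+O(b^4),\qquad \frac2K=B(1).
$$

Thus $K>K_c$ for small $b$, and $K/K_c\to1$ as $b\to0$. ∎

### 5.3 The model with noise

*Proof of sufficiency in Theorems 4.2 and 4.3 for $D>0$.* Multiplying $\omega$, $b$, $K$ and $D$ by a common constant changes neither $c_n$ nor $K/K_c$. So we may take $D$ as small as we wish.

Assume (4.3) and put

$$
\Psi(t)=\frac1{2\pi i}\int_{x=1/2}\Gamma(\nu)B(\nu)\,t^{-\nu}\,d\nu\qquad(t>0).
$$

By (d), moving the line to the right shows that $\Psi(t)=0$ for $t\ge t_0:=e^{A_N}$. Moving it to $x=-7/2$ shows that $\Psi\in C^3[0,\infty)$ and $\Psi(0)=1$.

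Mellin inversion gives $\int_0^\infty t^{n-1}\Psi\,dt=(n-1)!\,B(n)$. By (5.3) and analytic continuation, the Laplace transform of $\Psi$ is therefore $G_0$. Hence

$$
g_0(\omega)=\frac1\pi\int_0^\infty\Psi(t)\cos\omega t\,dt .
$$

Let $\Psi_0=\Psi$ and $\Psi_{k+1}(t)=\int_t^\infty\Psi_k$. Then $\Psi_k(0)=B(k)$ and $|\Psi_k|\le Ct_0^k/k!$. For $Dt_0\le\frac12$, put $\chi(t)=(1-e^{-Dt})/D$ and

$$
v_n(t)=\sum_{k\ge0}\frac{b^{n+2k}\chi(t)^k}{k!}\,e^{(n+k)Dt}\,\Psi_{n+k}(\chi(t)),\qquad
g(\omega)=\frac1\pi\int_0^\infty v_0(t)\cos\omega t\,dt .
$$

All $v_n$ vanish for $t\ge2t_0$. The series converge in $C^3$, and $\|v_n\|_{C^3}$ decays faster than exponentially in $n$. In particular, $g$ is smooth.

**(I) Positivity and unimodality.** As $(b,D)\to(0,0)$, we have $\delta:=\|v_0-\Psi\|_{C^3}\to0$. Two integrations by parts give $|g-g_0|\le C\delta\,g_L$.

The difference $g'-g_0'$ is a sine transform of $t(v_0-\Psi)$, a function that vanishes at $0$. It is $O(\delta|\omega|)$ directly, and $O(\delta|\omega|^{-3})$ after three integrations by parts. Thus $|g'-g_0'|\le C\delta\,|g_L'|$.

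By Lemma 5.2, $g$ is positive for small $b$ and $D$. If $j=3$, it is unimodal with $g''(0)<0$. Fourier inversion gives $v_0(t)=\int e^{i\omega t}g(\omega)\,d\omega$ for $t\ge0$, so $\int g=v_0(0)=1$.

**(II) Order parameters.** Let $T_{n,k}$ be the $k$-th term of $v_n$, and put $T_{n,-1}=0$. Since $\chi'=e^{-Dt}=1-D\chi$, we have

$$
T_{n,k}'=DnT_{n,k}+bT_{n+1,k-1}-bT_{n-1,k}\qquad(n\ge1).
$$

Summing over $k$ gives

$$
v_n'=Dnv_n+b(v_{n+1}-v_{n-1})\qquad(n\ge1).\tag{5.4}
$$

This is the stationary equation Fourier transformed in both variables, a form familiar from work on Landau damping [6].

For $V=(v_n)_{n\ge1}$, equation (5.4) reads $V'=-LV-bv_0e_1$. Integrate $(e^{tL}V)'$ over $(0,\infty)$ and use (2.3). We obtain

$$
V(0)=b\int_0^\infty v_0(t)\,e^{tL}e_1\,dt=\int\big(z_n(-i\omega)\big)_{n\ge1}\,g(\omega)\,d\omega .
$$

Hence $c_n=v_n(0)=b^nB(n)$, which is (5.1).

**(III) The coupling.** Let $j=3$. We have $2/K_c=\int_0^\infty e^{-Dt}v_0\,dt$ and $2/K=v_1(0)/b$. By (5.4) with $n=1$,

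$$
\frac2{K_c}-\frac2K=\int_0^\infty e^{-Dt}v_2\,dt=b^2\big(B(3)+o(1)\big)
$$

as $(b,D)\to(0,0)$. Thus $K>K_c$ and $K/K_c\to1$. This completes the proofs of Theorems 4.1–4.3. ∎

## 6 Approximation ability

Under the assumption of Corollary 4.5, the substitution $\phi=\eta(t)$ identifies $L^2(0,T)$ with $L^2(0,\ell)$, with equivalent norms. A target $y_{\rm tar}$ becomes $Y=y_{\rm tar}\circ\eta^{-1}$. The least error attainable with the order parameters up to $M$ is

$$
\mathcal E_M(Y)=\min_{w}\Big\|Y-\sum_{|n|\le M}w_nc_ne^{in\phi}\Big\|_{L^2(0,\ell)} .
$$

For real $Y$, the minimum is attained by a real readout, that is, with $w_{-n}=\overline{w_n}$.

**Theorem 6.1 (error estimate).** *Let $p\in\mathbb N$ and $Y\in H^p(0,\ell)$.*

(i) *If $D=0$ and $\ell<\pi$, then every synchronous state satisfies*

$$
\mathcal E_M(Y)\le C\,\big(r_*^{\,\pi}M^{\pi-\ell}\big)^{-p/(2\pi-\ell)}\,\|Y\|_{H^p},
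$$

*where $C$ depends only on $p$ and $\ell$.*

(ii) *If $D>0$ and $\ell<2\pi$, then every synchronous state satisfies $\mathcal E_M(Y)\le CM^{-p}\|Y\|_{H^p}$, where $C$ may also depend on the state.*

*Proof.* Let $\kappa=\ell/\pi<2$, and let $Z$ be the missing set. By (4.2) and (4.3), it suffices to prove

$$
\mathcal E_M(Y)\le C\Big(M^{-1}e^{2\lambda_Z(M)/(2-\kappa)}\Big)^p\|Y\|_{H^p},\qquad C=C(p,\ell).\tag{6.1}
$$

Translate the interval to $I=(-\ell/2,\ell/2)$. By duality, $\mathcal E_M(Y)$ is the supremum of $|\int_IY\mu|$ over the unit vectors $\mu\in L^2(I)$ whose transform $\hat\mu(\nu)=\int_I\mu\,e^{i\nu\phi}d\phi$ vanishes at all $n$ with $|n|\le M$ and $c_n\ne0$.

Fix an integer $k\ge p/(2-\kappa)$. Each of the two functions $f(\nu)=\ell^{-1/2}\hat\mu(\pm(\nu-k))$ satisfies the hypotheses of Lemma 4.6, with $M+k$ in place of $M$ and

$$
S=\{n+k:\ 1\le n\le M,\ n\notin Z\}.
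$$

For $x\ge1$,

$$
\sum_{n\in S}\frac n{n^2+x^2}\ge\sum_{n\in S}\frac1n-\sum_{n\ge1}\frac{x^2}{n(n^2+x^2)}\ge\log\frac Mx-\lambda_Z(M)-C .
$$

Lemma 4.6 and (4.4) now give

$$
|f(x)|\le\Big(C_1(x/M)^{2-\kappa}e^{2\lambda_Z(M)}\Big)^x\qquad(1\le x\le M).
$$

Choose $\delta\in(0,1]$ with $C_1\delta^{2-\kappa}\le1/e$, and put $m=\delta Me^{-2\lambda_Z(M)/(2-\kappa)}$. Then $|f(x)|\le e^{-x}(x/m)^p$ for $k\le x\le m$.

Use this bound where $k+|\xi|\le m$, and Plancherel's theorem elsewhere. We get

$$
\int_{\mathbb R}\frac{|\hat\mu(\xi)|^2}{(k+|\xi|)^{2p}}\,d\xi\le Cm^{-2p}.
$$

Thus $\|\mu\|_{H^{-p}(\mathbb R)}\le Cm^{-p}$. Extending $Y$ to $H^p(\mathbb R)$ proves (6.1). ∎

*Proof of Corollary 4.5.* Below the thresholds, completeness follows from Theorem 6.1, since $H^1$ is dense in $L^2$. Completeness passes to subintervals, so it remains to give counterexamples at the thresholds themselves.

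For $D>0$ and $\ell=2\pi$, apply Theorem 4.3 with $Z=\{4\}$. Then $e^{4i\phi}$ is orthogonal to every output.

For $D=0$ and $\ell=\pi$, apply Theorem 4.3 with

$$
Z=\{4,6,8\}\cup\{5,7,9,11,\dots\},
$$

which satisfies (4.1). The exponentials with even frequencies form an orthogonal basis of $L^2(0,\pi)$. The reservoir lacks six of them, namely $\pm4,\pm6,\pm8$, and has only four others, namely $\pm1,\pm3$. Its closed span therefore has codimension at least two. ∎

**Remark 6.2.** Theorem 6.1 controls the number of order parameters needed. It gives no bound on the weights $w_n$, and we do not claim that the exponent in (i) is optimal.

The consequences for the Kuramoto reservoir can be summarized as follows.

- Synchronization alone guarantees universal approximation on every window shorter than half a rotation, for all frequency distributions and couplings.
- No longer window is guaranteed, even for unimodal distributions arbitrarily close to the bifurcation point.
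- Noise of any positive intensity doubles the guaranteed window and restores the usual Fourier rate $M^{-p}$.
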